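\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.9cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\E}{\mathbb{E}\,}
\newcommand*{\tr}{\mathrm{tr}\,}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\rank}{\mathrm{rank}\,}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\half}{\frac12}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}
\title{The price of universality for recovery maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $C$-part of a quantum state $\rho_{ABC}$ can be reconstructed from the $B$-part by a map tailored to the state, or by a \emph{universal} map, which depends on $\rho_{BC}$ only. Universality costs nothing when performance is measured against the conditional mutual information. In this work we determine, for finite-dimensional systems, what it costs when performance is measured against the best tailored map. Suppose that a tailored map achieves fidelity at least $f$, where $\cos\frac{\pi}{n}<f\le\cos\frac{\pi}{n+1}$ and $n\ge2$. Then the best fidelity that a universal map can guarantee is $\Theta(d^{-1/n})$, where $d$ is the dimension of $A$ and the constants depend only on $f$. One explicit map attains this order for all $f$ and $d$. We also show that a small tailored infidelity $\eps$ leads to a worst-case universal infidelity of order $\min\{1,\sqrt{\eps}\log d\}$, where now $d\geq4$ bounds any one of $\dim A$, $\dim B$, and the rank of the state. This gives a mixed-state counterpart of the Barnum--Knill theorem, for the averaged rotated transpose map, with a loss of optimal order.
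\end{abstract}

\section{Introduction}
How close a tripartite state $\rho_{ABC}$ is to being a quantum Markov chain can be measured by its \emph{fidelity of recovery}~\cite{SW15},
\begin{align}
F(A;C|B)_\rho:=\max_{\cR_{B\to BC}}F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\ .
\end{align}
Here $F(\rho,\sigma):=\norm{\sqrt\rho\sqrt\sigma}_1$, and the maximum ranges over trace-preserving completely positive maps.\footnote{All Hilbert spaces are finite-dimensional, and entropies use the natural logarithm. Powers of non-negative operators are taken on their supports. Identity operators are often omitted.} Fawzi and Renner~\cite{FR15} bounded this quantity from below in terms of the conditional mutual information. Sutter, Fawzi, and Renner~\cite{SFR16} then showed that the bound
\begin{align}\label{eq_SFR}
F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\ge e^{-\half I(A:C|B)_\rho}
\end{align}
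is achieved by a \emph{universal} recovery map, i.e., one that is determined by $\rho_{BC}$. Such a map is now known explicitly. On the support of $\rho_B$, let
\begin{align}
\cR^{s,t}:\ X_B\mapsto\rho_{BC}^{\half+\ci s}\bigl(\rho_B^{-\half-\ci t}X_B\,\rho_B^{-\half+\ci t}\otimes\id_C\bigr)\rho_{BC}^{\half-\ci s}\ ,
\end{align}
so that $\cR^{0,0}$ is the transpose (or Petz) map. Building on~\cite{Wil15}, it was shown in~\cite{JRSWW18} that~\eqref{eq_SFR} holds for
\begin{align}
\cR^\circ:=\int\beta_0(t)\,\cR^{t/2,t/2}\,\di t\ ,\qquad\beta_0(t):=\frac{\pi}{2(\cosh\pi t+1)}\ .
\end{align}
Refinements of this bound can be found in~\cite{SBT17,Yang26}.

These results compare a universal map with an entropy. They do not say how it compares with the best map for the given state. For \emph{pure} $\rho_{ABC}$, the theorem of Barnum and Knill~\cite{BK02} provides such a comparison:
\begin{align}\label{eq_BK}
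F\bigl(\rho_{ABC},\cR^{0,0}(\rho_{AB})\bigr)\ge F(A;C|B)_\rho^2\ .
\end{align}
In~\cite[Section~7 and Appendix~F]{SFR16} it was observed that~\eqref{eq_BK} fails for mixed states. Whether a weaker guarantee survives, with a higher power or in another distance measure, was left open there.

The closest subsequent work is that of Sutter and Renner~\cite{SR18}. They constructed classical states whose conditional mutual information exceeds the max-relative entropy of recovery by an arbitrary factor, and concluded that rotated transpose maps can be far from optimal in relative entropy. In the positive direction, the best general guarantee we are aware of combines~\eqref{eq_SFR} with the continuity bound $I(A:C|B)_\rho\le2\sqrt{1-f^2}\,\ln\dim A+2\ln2$, where $f=F(A;C|B)_\rho$ (see~\cite{Win16} and~\cite[Section~1.3]{SR18}). It reads
\begin{align}\label{eq_known}
F\bigl(\rho_{ABC},\cR^\circ(\rho_{AB})\bigr)\ge\tfrac12(\dim A)^{-\sqrt{1-f^2}}\ .
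\end{align}

In this work we show that no universal map has a dimension-free guarantee, and we determine the optimal dependence on $\dim A$ for every $f\in(0,1)$. The optimal exponent is a step function of $f$ with jumps at the points $\cos(\pi/n)$. It is strictly smaller than the exponent in~\eqref{eq_known}, and it cannot be obtained from~\eqref{eq_SFR}. For $f$ close to one, we also determine the order of the loss as a function of $\dim B$ and of the rank of $\rho_{ABC}$. As applications, we quantify the asymmetry of the fidelity of recovery and count locally indistinguishable recoverable states.

\section{Main results}\label{sec_main}
The best guarantee that universal maps can offer is
\begin{align}\label{eq_Phi}
\Phi(f,d):=\inf_{\rho_{BC}}\ \sup_{\cR_{B\to BC}}\ \inf_{\rho_{ABC}}F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\ .
\end{align}
The outer infimum is over marginals of arbitrary finite dimension. The inner one is over their extensions with $\dim A\le d$ and $F(A;C|B)_\rho\ge f$.

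\begin{theorem}\label{thm_main}
Let $n\ge2$ be an integer and let $\cos\frac\pi n<f\le\cos\frac\pi{n+1}$. There is a constant $c>0$, depending only on $f$, such that for all $d\in\mathbb N$
\begin{align}
c\,d^{-1/n}\le\Phi(f,d)\le2\,d^{-1/n}\ .
\end{align}
\end{theorem}

The upper bound comes from states that cannot be reconstructed even when both $\rho_{AB}$ and $\rho_{BC}$ are known. We write $F(C;A|B)_\rho$ for the optimal fidelity of recovering $A$ from $\rho_{BC}$ by a map $B\to AB$.

\begin{proposition}\label{prop_example}
For all integers $n,m\ge2$ there exist $m^2$ mutually orthogonal states $\rho^x_{ABC}$ with the following properties.
\begin{enumerate}[(i)]
\item $\dim A=m^n$, $\dim C=m$, and $\dim B=\rank\rho^x=\frac{m^n-1}{m-1}$.
\item The marginals on $A\otimes B$ and on $B\otimes C$ do not depend on $x$, and $\rho^x_A$ is maximally mixed.
\item $F(A;C|B)_{\rho^x}\ge\cos\frac{\pi}{n+1}$ and $F(C;A|B)_{\rho^x}\le\frac1m$ for all $x$.
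\item Every state $\tau_{ABC}$ satisfies $\min_xF(\rho^x,\tau)\le\frac1m$.
\end{enumerate}
\end{proposition}

The lower bound is attained by a map that depends neither on $f$ nor on $d$. It applies two \emph{independent} Cauchy-distributed rotations:
\begin{align}
\cR^\star:=\iint\gamma(s)\gamma(t)\,\cR^{s,t}\,\di s\,\di t\ ,\qquad\gamma(t):=\frac{2}{\pi(1+4t^2)}\ .
\end{align}
Since $\int\gamma(t)e^{\ci ty}\di t=e^{-|y|/2}$, this map has a closed form. If $\rho_B=\sum_i\lambda_i\Pi_i$ and $\rho_{BC}=\sum_k\mu_k\Theta_k$ are spectral decompositions, then
\begin{align}
\cR^\star(X_B)=\sum_{i,j,k,l}\frac{\min\{\mu_k,\mu_l\}}{\max\{\lambda_i,\lambda_j\}}\,\Theta_k(\Pi_iX_B\Pi_j\otimes\id_C)\Theta_l\ .
\end{align}
For the applications we also need a map in the reverse direction $B\to AB$,
\begin{align}
\hat\cR:=\int\gamma(t)\,\hat\cR^t\,\di t\ ,\qquad\hat\cR^t:\ X_B\mapsto\rho_{AB}^{\half-\ci t}\rho_B^{-\half+\ci t}X_B\,\rho_B^{-\half-\ci t}\rho_{AB}^{\half+\ci t}\ .
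\end{align}

\begin{proposition}\label{prop_guarantee}
Let $n\ge2$ be an integer, $\eta>0$, and $c:=(\eta/10n)^{24}$. Let $\rho_{ABC}$ satisfy $F(A;C|B)_\rho\ge\cos\frac\pi n+\eta$, and put $r:=\min\{\dim B,\rank\rho_{ABC}\}$. Then
\begin{enumerate}[(i)]
\item $F(\rho_{ABC},\cR^\star(\rho_{AB}))\ge c\,(\dim A)^{-1/n}$;
\item $F(\rho_{ABC},\cR^\star(\rho_{AB}))\ge c\,r^{-1/(n-1)}$, provided that $\rho_A$ commutes with $\rho_{ABC}$;
\item $F(\rho_{ABC},\hat\cR(\rho_{BC}))\ge c\max\{(\dim A)^{-1/n},r^{-1/(n-1)}\}$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm_main} follows from part~(i) and from Proposition~\ref{prop_example} with $m=\lfloor d^{1/n}\rfloor$. (If $m=1$, the upper bound is trivial.) The same states show that the exponents in (ii) and (iii) are optimal. The hypothesis of~(ii) holds, for example, if $A$ is classical or maximally mixed.

\begin{remark}
Write $f=\cos\theta$ with $0<\theta<\pi/2$. Then $n=\lceil\pi/\theta\rceil-1$, and $\frac1n<\frac2{n+1}\le\sin\theta$. So the exponent in~\eqref{eq_known} is never optimal, and as $f\to1$ it is too large by a factor of $\pi$. This loss is inherent in~\eqref{eq_SFR}, because there are states with $F(A;C|B)_\rho\ge\cos\theta$ and $I(A:C|B)_\rho=2\sin\theta\,\ln\dim A$ (Remark~\ref{rmk_variants}).
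\end{remark}

\begin{remark}
Suppose that the constraint $\dim A\le d$ in~\eqref{eq_Phi} is replaced by $\dim C\le d$. Then the value is exactly $1/d$, for every $f<1$. The upper bound is Proposition~\ref{prop_example} with $m=d$ and $n$ large. The lower bound is achieved by appending a maximally mixed state, since $\rho_{ABC}\le d\,\rho_{AB}\otimes\id_C$. For a lost qubit, the promise that some map has fidelity $0.999$ thus does not improve the trivial universal guarantee of $1/2$.
\end{remark}

Our second theorem is uniform as $f\to1$ and needs no commutation hypothesis.

\begin{theorem}\label{thm_small}
Let $0<\theta\le\frac1{10}$.
\begin{enumerate}[(i)]
\item If $F(A;C|B)_\rho\ge\cos\theta$ and $\kappa:=\min\{\dim A,\dim B,\rank\rho_{ABC}\}$, then
\begin{align}
F\bigl(\rho_{ABC},\cR^\circ(\rho_{AB})\bigr)\ge(2\kappa)^{-80\theta}\ .
\end{align}
\item For every integer $d\ge4$ there are states $\rho^x_{ABC}$ with common marginals on $A\otimes B$ and $B\otimes C$, such that $\dim A$, $\dim B$, and $\rank\rho^x$ are all at most $d$, $F(A;C|B)_{\rho^x}\ge\cos\theta$ for all $x$, and $\min_xF(\rho^x,\tau)\le d^{-\theta/12}$ for every state $\tau_{ABC}$.
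\end{enumerate}
\end{theorem}

In terms of $\eps=1-\cos\theta$, the worst-case infidelity of the best universal map is therefore $\Theta(\min\{1,\sqrt\eps\log d\})$, whichever of the three size parameters is bounded by $d$. In particular, a low rank suffices for a good universal guarantee, however large the three systems are. The square root cannot be removed even for rank four. Hence no power of $F(A;C|B)_\rho$ can replace the square in~\eqref{eq_BK}, for the transpose map or for any other universal map, even in fixed dimensions.

We prove Proposition~\ref{prop_example} in Section~\ref{sec_example}, Proposition~\ref{prop_guarantee} in Section~\ref{sec_guarantee}, and Theorem~\ref{thm_small} in Section~\ref{sec_small}. The standard facts that we use are collected in Appendix~\ref{app}.

\section{Applications}
In~\cite[Section~3]{SFR16}, universality is applied to topological order. The argument shows that among orthogonal states with common marginals on $A\otimes B$ and $B\otimes C$, at most one has small conditional mutual information. One may ask how many of them can have a large fidelity of recovery. A second question concerns symmetry. The conditional mutual information is invariant under the exchange of $A$ and $C$, whereas the fidelity of recovery is not~\cite{SW15}, and one may ask how large the discrepancy can be. The following corollary answers both questions.

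\begin{corollary}
Let $n\ge2$ and $\cos\frac\pi n<f\le\cos\frac\pi{n+1}$. Consider the states with $F(A;C|B)_\rho\ge f$ that obey one of the constraints $\dim A\le d$, $\dim B\le d$, or $\rank\rho\le d$. Put $\nu=n$ for the first constraint and $\nu=n-1$ for the other two. Then, with constants depending only on $f$,
\begin{enumerate}[(i)]
\item the largest number of mutually orthogonal such states with common marginals on $A\otimes B$ and $B\otimes C$ is $\Theta(d^{2/\nu})$;
\item the infimum of $F(C;A|B)_\rho$ over such states is $\Theta(d^{-1/\nu})$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop_guarantee}(iii), the state $\tau=\hat\cR(\rho_{BC})$ satisfies $F(\rho,\tau)\ge c\,d^{-1/\nu}$. This gives the lower bound in~(ii). Since $\tau$ depends only on the two marginals, and $\sum_xF(\rho^x,\tau)^2\le1$ for orthogonal states $\rho^x$, it also gives the upper bound in~(i).

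The matching bounds follow from Proposition~\ref{prop_example} with $m=\lfloor(d/2)^{1/\nu}\rfloor$, because $\frac{m^n-1}{m-1}\le2m^{n-1}$. If this $m$ is smaller than $2$, they are trivial.
\end{proof}

\section{Proof of Proposition~\ref{prop_example}}\label{sec_example}
In our states, $B$ shares a random number of maximally entangled pairs with $A$. A recovery map can then move one of these pairs to $C$ almost unnoticed. This is an instance of embezzlement~\cite{vDH03,LTW13}. Randomly shared symbols are also the building block of the example in~\cite{SR18}. To defeat every universal map, we twist the pair on $C$ in a way that neither marginal reveals.

\subsection*{Step 1: A family of states}
Fix $n\ge1$ and $m\ge2$. Let
\begin{align}
A=A_1\otimes\cdots\otimes A_n\ ,\qquad B=\bigoplus_{j=0}^nB^j\ ,\qquad C=\mathbb C^m\oplus\mathbb C|{\perp}\rangle\ ,
\end{align}
where $A_i=\mathbb C^m$ and $B^j=(\mathbb C^m)^{\otimes j}$. Let $\omega_j$ be the state on $A\otimes B^j$ in which $A_1,\dots,A_j$ are maximally entangled with the $j$ factors of $B^j$, while the other $A_i$ are maximally mixed.

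We use two operations on $B^j$. The map $\mathcal K$ appends the state $|{\perp}\rangle$ on $C$. For $j\ge1$ and $x\in\mathbb Z_m^2$, the map $\mathcal G^x$ moves the last factor of $B^j$ to $C$ and applies the Weyl (generalized Pauli) unitary with label $x$ to it. Its output lies in $B^{j-1}\otimes C$. For non-negative weights $p_0,\dots,p_n,q_1,\dots,q_n$ that sum to one, define
\begin{align}\label{eq_family}
\rho^x_{ABC}:=\sum_{j=0}^np_j\,\mathcal K(\omega_j)+\sum_{j=1}^nq_j\,\mathcal G^x(\omega_j)\ .
\end{align}
Put $q_0=q_{n+1}=0$ and $q=\sum_jq_j$. Furthermore, let $r_j=p_j+q_{j+1}$ and $s_j=p_j+q_j$. Then $\rho^x_{AB}=\sum_jr_j\omega_j$. The marginal $\rho^x_{BC}$ is independent of $x$ as well, because $\omega_j$ is maximally mixed on $B^j$.

\begin{lemma}\label{lem_family}
For every $x$ and every state $\tau_{ABC}$,
\begin{align}
F(A;C|B)_{\rho^x}\ge\sum_{j=0}^n\sqrt{r_js_j}\qquad\text{and}\qquad\min_xF(\rho^x,\tau)\le\sqrt{1-q+q/m^2}\ .
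\end{align}
\end{lemma}
\begin{proof}
Consider the map that measures $j$ and then applies $\mathcal S_j:=(p_j\mathcal K+q_j\mathcal G^x)/s_j$. If $s_j=0$, let $\mathcal S_j$ be arbitrary. This map sends $\rho_{AB}$ to $\sum_jr_j\mathcal S_j(\omega_j)$, whereas $\rho^x=\sum_js_j\mathcal S_j(\omega_j)$. The first claim follows from the strong concavity of the fidelity.

For the second claim, consider the following measurement. It tests whether $C$ is in the state $|{\perp}\rangle$. If not, it measures $j$ and, for $j<n$, measures $A_{j+1}\otimes C$ in the Bell basis. On $\rho^x$ it returns $\perp$ with probability $1-q$ and $x$ with probability $q$. Let $t_\perp$ and $t_x$ be the outcome probabilities for $\tau$. Some $x$ has $t_x\le(1-t_\perp)/m^2$, and for this $x$
\begin{align*}
F(\rho^x,\tau)\le\sqrt{(1-q)t_\perp}+\sqrt{q(1-t_\perp)}/m\le\sqrt{1-q+q/m^2}\ .&\qedhere
\end{align*}
\end{proof}

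\subsection*{Step 2: Choice of the weights}
Take $p_j=0$ and $q_j=\frac2{n+1}\sin^2\frac{j\pi}{n+1}$. The vector $|{\perp}\rangle$ and the summand $B^n$ are then unused, and we omit them. This gives the dimensions in~(i), and the rank is $\sum_{j=1}^nm^{n-j}$. The measurement above shows that the states are orthogonal. Since $q=1$ and $\sum_j\sqrt{q_jq_{j+1}}=\cos\frac\pi{n+1}$, Lemma~\ref{lem_family} gives~(iv) and the first half of~(iii).

Finally, $\rho_{BC}=\rho_B\otimes\id_C/m$. Any map $B\to AB$ thus outputs a state of the form $\tau_{AB}\otimes\id_C/m$. On such a state each Bell outcome has probability $1/m^2$, so $F(C;A|B)_{\rho^x}\le1/m$. This completes the proof of Proposition~\ref{prop_example}.

\begin{remark}\label{rmk_variants}
Two other choices of weights are instructive.

First, let $p_n=n^{-1/2}$, $q_j=(1-p_n)/n$, and $p_j=0$ for $j<n$. Then $s_j\le(1+n^{-1/2})r_j$ for all $j$, so the tailored map satisfies $\rho^x\le(1+n^{-1/2})\cR(\rho_{AB})$. On the other hand, $\min_xF(\rho^x,\tau)^2\le n^{-1/2}+m^{-2}$ for all $\tau$. So even a vanishing error in max-relative entropy yields no dimension-free universal guarantee in fidelity or trace distance.

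Second, let $n=1$, $q_1=\sin\theta$, and $p_0=p_1$. Then $\sum_j\sqrt{r_js_j}=\cos\theta$ and $H(A|B)=-H(A|BC)=\sin\theta\,\ln m$. Hence $I(A:C|B)=2\sin\theta\,\ln m$.
\end{remark}

\section{Proof of Proposition~\ref{prop_guarantee}}\label{sec_guarantee}
We attach to $\rho_{ABC}$ two random variables $U$ and $W$, which measure what $B$ and $B\otimes C$, respectively, know about $A$. If $\cR^\star$ performs badly, the distribution of $W$ lies far to the right of that of $U$. Both distributions are essentially confined to an interval of length $2\ln\dim A$, so only a few such shifts fit. A tailored map cannot increase the information about $A$, and this limits its fidelity to a cosine.

Throughout, $f:=F(A;C|B)_\rho$. Without loss of generality, $\rho_A$ has full rank.

\subsection*{Step 1: Information densities and two contractions}
Fix an operator $\sigma_A>0$ and put
\begin{align}
\rho_0=\rho_{AB}\ ,\qquad\sigma_0=\sigma_A\otimes\rho_B\ ,\qquad\rho_1=\rho_{ABC}\ ,\qquad\sigma_1=\sigma_A\otimes\rho_{BC}\ .
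\end{align}
Let $\rho_0=\sum_i\lambda_i\Pi_i$ and $\sigma_0=\sum_j\mu_j\Theta_j$ be spectral decompositions, restricted to the non-zero eigenvalues. Following~\cite{NS09}, let $U$ take the value $\ln(\lambda_i/\mu_j)$ with weight $\lambda_i\tr\Pi_i\Theta_j$, so that $\E e^{zU}=\tr\rho_0^{1+z}\sigma_0^{-z}$.

Write $L^2(U)$ for the space of functions of $U$, with inner product $\langle X,Y\rangle=\E\bar XY$. The operators $\Theta_j\Pi_i$ are orthogonal in the Hilbert--Schmidt inner product. Therefore
\begin{align}
J_0:\ h(U)\mapsto\sum_{i,j}h\bigl(\ln(\lambda_i/\mu_j)\bigr)\sqrt{\lambda_i}\,\Theta_j\Pi_i
\end{align}
is an isometry, and $J_0e^{zU}=\sigma_0^{-z}\rho_0^{1/2+z}$. We define $W$, $L^2(W)$, and $J_1$ in the same way from $\rho_1$ and $\sigma_1$. No joint distribution of $U$ and $W$ will be needed.

\begin{lemma}\label{lem_moments}
If $\sigma_A=\id_A$, then $\E e^{\pm U/2}$ and $\E e^{\pm W/2}$ are at most $\sqrt{\dim A}$. If $\sigma_A=\rho_A$, then $\E e^{-U/2}\le1$ and $\E e^{U/2}\le\dim B$.
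\end{lemma}
\begin{proof}
We always have $\E e^{-U}\le\tr\sigma_A$. For $\sigma_A=\id_A$, Fact~\ref{fact_dim} gives $\E e^U=\tr\rho_{AB}^2\rho_B^{-1}\le\dim A$. The same bounds hold for $W$. Jensen's inequality now gives all claims but the last. For $\sigma_A=\rho_A$, the Cauchy--Schwarz inequality and Fact~\ref{fact_dim} yield
\begin{align*}
\E e^{U/2}=\tr\rho_B^{-1/2}\rho_{AB}^{3/2}\rho_A^{-1/2}\le\norm{\rho_B^{-1/2}\rho_{AB}^{1/2}}_2\,\norm{\rho_{AB}\rho_A^{-1/2}}_2\le\dim B\ .&\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem_contractions}
There are contractions $N,M:L^2(U)\to L^2(W)$ with the following properties.
\begin{enumerate}[(i)]
\item $N1=1$, $N^\dagger1=1$, and for all $w,z\in\mathbb C$
\begin{align}\label{eq_G}
G(w,z):=\langle e^{-\bar wW},Ne^{zU}\rangle=\tr\rho_{ABC}^{1-w}\,\sigma_A^{w-z}\rho_{BC}^w\,\rho_B^{-z}\rho_{AB}^z\ .
\end{align}
\item $\langle1,M1\rangle=f$, and $|\langle e^{\bar wW},Me^{-zU}\rangle|\le1$ whenever $0\le\mathrm{Re}\,w=\mathrm{Re}\,z\le\half$.
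\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we use the map $\mathcal V:X\mapsto(X\rho_0^{-1/2}\otimes\id_C)\rho_1^{1/2}$ from~\cite{Pet86}. It is a Hilbert--Schmidt contraction that sends $\rho_0^{1/2}$ to $\rho_1^{1/2}$. Thus $N:=J_1^\dagger\mathcal VJ_0$ is a contraction with $N1=1$, which forces $N^\dagger1=1$. Inserting the formulas for $J_0$ and $J_1$ gives~\eqref{eq_G}.

For (ii), let $L_e$ be Kraus operators of an optimal recovery map $\cR$. By Fact~\ref{fact_fid}, applied to the row operator $(L_e\rho_0^{1/2})_e$, there are operators $T_e$ with
\begin{align}
\sum_eT_e^\dagger T_e\le\id\qquad\text{and}\qquad f=\sum_e\tr\rho_1^{1/2}L_e\rho_0^{1/2}T_e\ .
\end{align}
The map $\mathcal M:X\mapsto\sum_eL_eXT_e$ is a Hilbert--Schmidt contraction, since $\sum_e\norm{L_eX}_2^2=\norm X_2^2$ and the column $(T_e)_e$ has operator norm at most one. Put $M:=J_1^\dagger\mathcal MJ_0$. Then $\langle1,M1\rangle=f$ and
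\begin{align}\label{eq_Mformula}
\langle e^{\bar wW},Me^{-zU}\rangle=\sum_e\tr\rho_1^{1/2+w}\sigma_1^{-w}L_e\sigma_0^z\,\rho_0^{1/2-z}T_e\ .
\end{align}

If $\mathrm{Re}\,w=\mathrm{Re}\,z=0$, the modulus is at most one because $M$ is a contraction. Now let $\mathrm{Re}\,w=\mathrm{Re}\,z=\half$. The column $(\rho_0^{1/2-z}T_e)_e$ is then a contraction, and $\norm{\rho_1^w}_2=1$. The row $Z=(L_e\sigma_0^z)_e$ satisfies $ZZ^\dagger=\sigma_A\otimes\cR(\rho_B)$. By H\"older's inequality, the squared modulus of~\eqref{eq_Mformula} is at most
\begin{align}
\norm{\rho_1^{1/2}\sigma_1^{-w}Z}_2^2=\tr\rho_{ABC}\bigl(\id_A\otimes\rho_{BC}^{-w}\,\cR(\rho_B)\,\rho_{BC}^{-\bar w}\bigr)\le\tr\cR(\rho_B)=1\ .
\end{align}
The intermediate real parts follow from the three-line theorem, applied with $w-z$ fixed.
\end{proof}

Functions like $G(z,z)$ are used in interpolation proofs of~\eqref{eq_SFR}; see~\cite{Wil15,JRSWW18,Yang26}. Here we need the two variables separately.

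\begin{lemma}\label{lem_G}
Let $w=\half+\ci s$ and $z=\half+\ci t$. Then $|G(w,z)|\le F(\rho_{ABC},\hat\cR^t(\rho_{BC}))$. If $\sigma_A$ commutes with $\rho_{ABC}$, or if $s=t$, then also $|G(w,z)|\le F(\rho_{ABC},\cR^{s,t}(\rho_{AB}))$.
\end{lemma}
\begin{proof}
The factor $\sigma_A^{w-z}$ in~\eqref{eq_G} is unitary. By the cyclicity of the trace and H\"older's inequality,
\begin{align}
|G(w,z)|\le\norm{\rho_{BC}^{1/2}\rho_B^{-z}\rho_{AB}^z\rho_{ABC}^{1/2}}_1\ .
\end{align}
Under either extra hypothesis, this factor can be moved to the left of $\rho_{ABC}^{1-w}$, and then
\begin{align}
|G(w,z)|\le\norm{\rho_{ABC}^{1/2}\rho_{BC}^w\rho_B^{-z}\rho_{AB}^{1/2}}_1\ .
\end{align}
By Fact~\ref{fact_fid}, the two trace norms are the stated fidelities.
\end{proof}

The rank enters through a duality. Let $|\psi\rangle_{ABCD}$ purify $\rho_{ABC}$, with $\dim D=\rank\rho_{ABC}$. Let $G'$ be the function~\eqref{eq_G} for $\rho_{ADC}$, with $D$ in the role of $B$. Functions of complementary marginals act identically on $|\psi\rangle$, so
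\begin{align*}
G(w,z)&=\langle\psi|\rho_D^{-w}\sigma_A^{w-z}\rho_{BC}^w\rho_B^{-z}\rho_{CD}^z|\psi\rangle\ ,&
G'(w,z)&=\langle\psi|\rho_B^{-w}\sigma_A^{w-z}\rho_{CD}^w\rho_D^{-z}\rho_{BC}^z|\psi\rangle\ .
\end{align*}
We take the complex conjugate and commute operators that act on different systems. Displaying the dependence on $\sigma_A$, this gives
\begin{align}\label{eq_dual}
\overline{G'_{\sigma_A}(\bar z,\bar w)}=G_{\sigma_A^{-1}}(w,z)\ .
\end{align}

Steps 2--4 are devoted to the following statement about the average
\begin{align}
g(\sigma_A):=\iint\gamma(s)\gamma(t)\,\bigl|G(\tfrac12+\ci s,\tfrac12+\ci t)\bigr|\,\di s\,\di t\ .
\end{align}

\begin{lemma}\label{lem_key}
Let $n$, $\eta$, and $c$ be as in Proposition~\ref{prop_guarantee}, let $f\ge\cos\frac\pi n+\eta$, and let $K\ge1$. Suppose that either
\begin{enumerate}[(a)]
\item $\E e^{-U/2}\,\E e^{W/2}\le K$ and $\nu=n$, or
\item $\E e^{-U/2}\,\E e^{U/2}\le K$ and $\nu=n-1$.
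\end{enumerate}
Then $g(\sigma_A)\ge c\,K^{-1/\nu}$.
\end{lemma}

\subsection*{Step 2: From exponentials to thresholds}
Abbreviate $g=g(\sigma_A)$ and set
\begin{align}
\eps:=\Bigl(\frac\eta{8n}\Bigr)^2,\qquad\delta:=\eps^2,\qquad\ell:=2\ln\frac4{\eps^5},\qquad h:=\frac2\nu\ln K+4\ln\frac1\eps+1\ .
\end{align}
Assume, for a contradiction, that $g<cK^{-1/\nu}$. Since $c\le\eps^{12}/72\le\eps^{12}/(16e^{3/2})$, we then have
\begin{align}\label{eq_gsmall}
g\le e^{-h/2-\ell-1}\ .
\end{align}

The reason for choosing the Cauchy density is the identity $\min\{1,e^y\}=\int\gamma(t)e^{(\half+\ci t)y}\di t$. Consider the ramp function
\begin{align}
\chi(y):=\frac{e^\delta\min\{1,e^{y-\delta}\}-\min\{1,e^y\}}{e^\delta-1}\ .
\end{align}
It takes values in $[0,1]$, vanishes for $y\le0$, and equals one for $y\ge\delta$. By the identity,
\begin{align}
\chi(y)=\int\gamma(t)\xi(t)e^{(\half+\ci t)y}\di t\qquad\text{with}\qquad|\xi(t)|\le\frac{e^{\delta/2}+1}{e^\delta-1}\le\frac2\delta\ .
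\end{align}
The definition of $g$ and Lemma~\ref{lem_contractions}(ii) thus give, for all real $a$ and $b$,
\begin{align}\label{eq_ramp}
|\langle\chi(b-W),N\chi(U-a)\rangle|\le\frac{4g}{\delta^2}e^{\frac{b-a}2}\ ,\qquad|\langle\chi(W-b),M\chi(a-U)\rangle|\le\frac4{\delta^2}e^{\frac{a-b}2}\ .
\end{align}

Call $a\in\mathbb R$ \emph{regular} if $\Pr[|U-a|<\delta]+\Pr[|W-a|<\delta]\le4\delta$. The integral of the left-hand side over $a$ equals $4\delta$, so every interval of length one contains a regular point. For regular $a$ and $b$, each ramp in~\eqref{eq_ramp} is within distance $2\sqrt\delta=2\eps$ in $L^2$ of the corresponding indicator function. Using~\eqref{eq_gsmall} and $4\delta^{-2}e^{-\ell/2}=\eps$, we obtain for regular $a$ and $b$
\begin{align}
|\langle\one_{W\le b},N\one_{U>a}\rangle|&\le5\eps\qquad\text{if }b-a\le h+\ell+2\ ,\label{eq_Ntri}\\
|\langle\one_{W>b},M\one_{U\le a}\rangle|&\le5\eps\qquad\text{if }b-a\ge\ell\ .\label{eq_Mtri}
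\end{align}

\subsection*{Step 3: Division into $n$ levels}
Let $u:=2\ln(\eps/\E e^{-U/2})-1$, and choose regular points
\begin{align}
a_k\in u+kh+[0,1]\quad(0\le k\le n-1)\ ,\qquad b_k\in u+kh+\ell+[1,2]\quad(1\le k\le n)\ .
\end{align}
Both sequences are increasing, $b_k-a_k\ge\ell$, and $b_{k+1}-a_k\le h+\ell+2$.

Let $X=\one_{U>a_k}$ and $Y=\one_{W>b_{k+1}}$. From $N^\dagger1=1$ and~\eqref{eq_Ntri} we get
\begin{align}
\norm X^2=\langle1,NX\rangle\le\norm Y\norm X+5\eps\le\tfrac12\bigl(\norm X^2+\norm Y^2\bigr)+5\eps\ .
\end{align}
In other words,
\begin{align}\label{eq_dominance}
\Pr[U>a_k]\le\Pr[W>b_{k+1}]+10\eps\qquad(0\le k\le n-1)\ .
\end{align}

Markov's inequality gives $\Pr[U\le a_0]\le\eps$. It also bounds $\Pr[W>b_n]$ in case~(a), and $\Pr[U>a_{n-1}]$ in case~(b), by $\eps^{-1}Ke^{(1-\nu h)/2}\le\eps$. Together with~\eqref{eq_dominance}, we have in both cases
\begin{align}\label{eq_ends}
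\Pr[W\le b_1]\le11\eps\qquad\text{and}\qquad\Pr[U>a_{n-1}]\le11\eps\ .
\end{align}

The points $a_1,\dots,a_{n-1}$ cut the real line into $n$ intervals, which we take closed on the right. Let $X_1,\dots,X_n\in L^2(U)$ be their indicator functions, from left to right. Define $Y_1,\dots,Y_n\in L^2(W)$ likewise from $b_1,\dots,b_{n-1}$. Put $P_k=\norm{X_k}^2$ and $Q_l=\norm{Y_l}^2$.

Each $X_k$ and each $Y_l$ is a difference of threshold functions, so~\eqref{eq_Mtri} implies
\begin{align}\label{eq_upper}
|\langle Y_l,MX_k\rangle|\le20\eps\qquad\text{for }l>k\ .
\end{align}
Moreover, by~\eqref{eq_ends},
\begin{align}\label{eq_fsum}
f=\langle1,M1\rangle\le\Bigl|\sum_{l=2}^n\sum_{k=1}^{n-1}\langle Y_l,MX_k\rangle\Bigr|+2\sqrt{11\eps}\ .
\end{align}

\subsection*{Step 4: The cosine bound}
This step is modeled on the bound of Haagerup and de la Harpe~\cite{HH92} for the numerical radius of a nilpotent contraction. With $\alpha=\pi/n$, define
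\begin{align}
w_k:=\frac{\sin(k-1)\alpha}{\sin k\alpha}\quad(1\le k\le n-1)\ ,\qquad v_l:=\frac{\sin l\alpha}{\sin(l-1)\alpha}\quad(2\le l\le n)\ .
\end{align}
The numbers $w_k=\cos\alpha-\sin\alpha\cot k\alpha$ increase with $k$, starting from $w_1=0$. We have $v_l=1/w_l$ for $l<n$ and $v_n=0$, so the $v_l$ decrease. Furthermore, $v_2\le2$ and
\begin{align}\label{eq_weights}
w_k+v_{k+1}=2\cos\alpha\qquad(1\le k\le n-1)\ .
\end{align}

In $L^2(\mathbb R)$, let $e_k:=\one_{[0,w_k]}$. Let $e_l':=v_l\one_{[0,w_l]}$ for $2\le l<n$, and $e_n':=0$. Then $\norm{e_k}^2=w_k$ and $\norm{e'_l}^2=v_l$. The inner product $\langle e'_l,e_k\rangle$ equals one for $l\le k$ and lies in $[0,1]$ otherwise. By~\eqref{eq_upper}, inserting these inner products into the sum in~\eqref{eq_fsum} changes it by at most $10n(n-1)\eps$. The modified sum satisfies
\begin{align}\label{eq_schur}
\Bigl|\Bigl\langle\sum_{l=2}^nY_l\otimes e_l'\,,(M\otimes\id)\sum_{k=1}^{n-1}X_k\otimes e_k\Bigr\rangle\Bigr|\le\frac12\Bigl(\sum_{l=2}^nv_lQ_l+\sum_{k=1}^{n-1}w_kP_k\Bigr)\ .
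\end{align}

Inequality~\eqref{eq_dominance} gives $Q_2+\dots+Q_{k+1}\le P_1+\dots+P_k+10\eps$ for $1\le k\le n-2$. Summation by parts therefore yields
\begin{align}
\sum_{l=2}^nv_lQ_l=\sum_{k=1}^{n-2}(v_{k+1}-v_{k+2})(Q_2+\dots+Q_{k+1})\le\sum_{k=1}^{n-1}v_{k+1}P_k+20\eps\ .
\end{align}
By~\eqref{eq_weights}, the right-hand side of~\eqref{eq_schur} is at most $\cos\alpha+10\eps$. Altogether, since $\eta\le1$,
\begin{align}
f\le\cos\frac\pi n+10n^2\eps+2\sqrt{11\eps}<\cos\frac\pi n+\eta\ .
\end{align}
This contradiction proves Lemma~\ref{lem_key}.

\subsection*{Step 5: Conclusion}
Lemmas~\ref{lem_moments} and~\ref{lem_key} give
\begin{align}
g(\id_A)\ge c\,(\dim A)^{-1/n}\qquad\text{and}\qquad g(\rho_A)\ge c\,(\dim B)^{-1/(n-1)}\ .
\end{align}
By Fact~\ref{fact_dual}, the second bound also applies to $\rho_{ADC}$. Since $\gamma$ is even, \eqref{eq_dual} turns it into
\begin{align}
g(\rho_A^{-1})\ge c\,(\rank\rho_{ABC})^{-1/(n-1)}\ .
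\end{align}
By Lemma~\ref{lem_G} and the concavity of the fidelity, $g(\sigma_A)\le F(\rho_{ABC},\hat\cR(\rho_{BC}))$ for every $\sigma_A>0$. Similarly, $g(\sigma_A)\le F(\rho_{ABC},\cR^\star(\rho_{AB}))$ whenever $\sigma_A$ commutes with $\rho_{ABC}$. All three parts of Proposition~\ref{prop_guarantee} follow.

\begin{remark}
For classical states and $\sigma_A=\id_A$ we have $W\le0$. Lemma~\ref{lem_key} then applies with $K=\sqrt{\dim A}$, and the exponent improves to $1/(2n)$. This is again optimal. To see it, replace the entangled pairs in Section~\ref{sec_example} by perfectly correlated uniform symbols, and the $m^2$ Weyl unitaries by the $m$ cyclic shifts.
\end{remark}

\section{Proof of Theorem~\ref{thm_small}}\label{sec_small}
We keep the notation of Section~\ref{sec_guarantee}. By~\eqref{eq_G}, the function $G(z,z)$ does not depend on $\sigma_A$. We first show that it is close to one at a suitable real point, and then transfer this to the line $\mathrm{Re}\,z=\half$. Step~3 proves part~(ii).

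\subsection*{Step 1: An estimate near the origin}
Let $\Lambda:=\log_2(2\kappa)\geq1$ and $x:=\theta/(4\Lambda)$. We claim that
\begin{align}\label{eq_near}
|G(x,x)|\ge1-\tfrac{45}2\theta^2\ .
\end{align}
By~\eqref{eq_dual} and Fact~\ref{fact_dual}, it suffices to treat the cases $\kappa=\dim A$ and $\kappa=\dim B$. In either case, Lemma~\ref{lem_moments} provides a $\sigma_A$ with $\E e^{|U|/2}\le2\kappa$.

By Jensen's inequality, $y:=e^{|U|/(4\Lambda)}$ satisfies $\E y^2\le2$. Since $y^\theta-1\le\theta(y-1)$ and $(y-1)^2\le y^2-1$, the functions
\begin{align}
u:=1-e^{-xU}\qquad\text{and}\qquad u':=e^{xU}-1
\end{align}
have $L^2$-norm at most $\theta$. Put $v:=1-e^{-xW}$ and $\Delta:=\E v-\E u$. Fact~\ref{fact_petz} says that $\E e^{-2xW}\le\E e^{-2xU}$. Expanding the squares, this becomes
\begin{align}\label{eq_v}
\norm v^2\le\norm u^2+2\Delta\le\theta^2+2\Delta\ .
\end{align}

To bound $\Delta$, let $a:=\tanh(xW)$. We have $a=v\frac{1+p}{1+p^2}$ with $p=e^{-xW}=1-v$, and hence $v\le a$ and $|a|\le\frac54|v|$. Furthermore,
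\begin{align}
1+a=\frac{e^{xW}}{\cosh(xW)}=\int\frac{e^{(1+\ci t)xW}}{2\cosh(\pi t/2)}\,\di t
\end{align}
is an average of exponentials with respect to a probability density. Lemma~\ref{lem_contractions}(ii) therefore gives $|\langle1+a,M(1-u)\rangle|\le1$.

From $\langle1,M1\rangle\ge1-\theta^2/2$ we get $\norm{M1-1}\le\theta$ and $\norm{M^\dagger1-1}\le\theta$. Expanding the inner product yields
\begin{align}
1\ge\bigl(1-\tfrac12\theta^2\bigr)+\bigl(\E a-\theta\norm a\bigr)-\bigl(\E u+\theta^2\bigr)-\theta\norm a\ .
\end{align}
It follows that $\Delta\le\frac32\theta^2+\frac52\theta\norm v$. With~\eqref{eq_v} we obtain $\norm v^2\le4\theta^2+5\theta\norm v$. Hence $\norm v\le6\theta$ and $\Delta\le\frac{33}2\theta^2$.

Finally, using $u'\ge u$,
\begin{align}
\mathrm{Re}\,G(x,x)=\mathrm{Re}\,\langle1-v,N(1+u')\rangle=1+\E u'-\E v-\mathrm{Re}\,\langle v,Nu'\rangle\ge1-\Delta-6\theta^2\ ,
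\end{align}
which proves~\eqref{eq_near}.

\subsection*{Step 2: Interpolation}
The function $\varphi(z):=G(z/2,z/2)$ is entire and bounded on the strip $0\le\mathrm{Re}\,z\le1$. As $N$ is a contraction, $|\varphi(\ci t)|\le1$. By Lemma~\ref{lem_G},
\begin{align}
|\varphi(1+\ci t)|\le F_t:=F\bigl(\rho_{ABC},\cR^{t/2,t/2}(\rho_{AB})\bigr)\le1\ .
\end{align}
We apply Fact~\ref{fact_hirschman} at the point $\vartheta=2x\le\frac1{20}$, where $\beta_\vartheta\ge\frac{\sin\pi\vartheta}{\pi\vartheta}\beta_0\ge0.99\,\beta_0$. For $\theta\le\frac1{10}$, inequality~\eqref{eq_near} implies $\ln|\varphi(\vartheta)|\ge-26\theta^2$. By the concavity of the fidelity and of the logarithm,
\begin{align}
\ln F\bigl(\rho_{ABC},\cR^\circ(\rho_{AB})\bigr)\ge\int\beta_0(t)\ln F_t\,\di t\ge-\frac{26\,\theta^2}{0.99\,\vartheta}\ge-53\,\theta\Lambda\ge-80\,\theta\ln(2\kappa)\ .
\end{align}
This proves part~(i).

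\subsection*{Step 3: Optimality}
Let $\lambda:=\log_2d\ge2$. We distinguish two cases.

Suppose that $\theta\lambda\ge\pi$. Take $n=\lceil\pi/\theta\rceil-1$ and $m=\lfloor d^{1/n}\rfloor$ in Proposition~\ref{prop_example}. Since $n<\pi/\theta\le\lambda$, we have $m\ge2$, and hence $m\ge d^{1/(2n)}\ge d^{\theta/(2\pi)}$. All three size parameters are at most $m^n\le d$, and $\cos\frac\pi{n+1}\ge\cos\theta$.

Now suppose that $\theta\lambda<\pi$. We use the states~\eqref{eq_family} with
\begin{align}
m=2\ ,\qquad n=\lfloor\lambda\rfloor-1\ge\frac\lambda3\ ,\qquad q=\frac{\theta\lambda}{2\pi}<\frac12\ .
\end{align}
The weights are $q_j=q/n$ for $1\le j\le n$, $p_0=p_n=(1-q)/2$, and $p_j=0$ otherwise. Then $\dim A=2^n$, $\dim B=2^{n+1}-1$, and $\rank\rho^x=2^{n+1}$, all of which are at most $d$.

We have $r_j=s_j$ for $0<j<n$, and $r_0=s_n$, $r_n=s_0$. Lemma~\ref{lem_family} therefore gives
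\begin{align}
1-F(A;C|B)_{\rho^x}\le(\sqrt{r_0}-\sqrt{s_0})^2\le\frac{(q/n)^2}{4s_0}\le\frac{q^2}{n^2}\le\frac{9\theta^2}{4\pi^2}\le1-\cos\theta\ .
\end{align}
It also gives $\min_xF(\rho^x,\tau)\le e^{-3q/8}\le d^{-\theta/12}$. This completes the proof of Theorem~\ref{thm_small}.

\section{Discussion}
The conditional mutual information and the fidelity of recovery lead to different notions of an approximate Markov chain. For the first, knowing $\rho_{BC}$ is enough to recover the state~\cite{SFR16}. For the second, even knowing both $\rho_{AB}$ and $\rho_{BC}$ is not, and Theorems~\ref{thm_main} and~\ref{thm_small} measure the gap.

The map $\cR^\star$ need not satisfy~\eqref{eq_SFR}. By concavity, however, the mixture $(1-p)\cR^\circ+p\,\cR^\star$ satisfies~\eqref{eq_SFR} up to a factor $1-p$ and attains all the exponents of $\cR^\star$.

We have not optimized the numerical constants, and several questions remain. Our impossibility results apply to every universal map, but our guarantees concern averaged maps, and we prove none for the unrotated transpose map. We do not know whether $\cR^\circ$ attains the exact exponent $1/n$, or whether independent rotations are necessary for it. Nor do we know whether the commutation hypothesis in Proposition~\ref{prop_guarantee}(ii) can be dropped. Without it, Theorem~\ref{thm_small} determines the exponent for $\dim B$ and for the rank only up to a constant factor, and only for $f\ge\cos\frac1{10}$.

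\appendix
\section{General facts used in the proofs}\label{app}
\begin{enumerate}[1.]
\item\label{fact_fid} For any operator $Z$, we have $F(\rho,ZZ^\dagger)=\norm{\rho^{1/2}Z}_1$. This equals $\tr\rho^{1/2}ZT$ for some contraction $T$. The fidelity does not decrease under measurements. It is monotone in each argument, and it is strongly concave: $F(\sum_js_j\rho_j,\sum_jr_j\tau_j)\ge\sum_j\sqrt{r_js_j}\,F(\rho_j,\tau_j)$.
\item\label{fact_dim} Every bipartite state satisfies $\rho_{XY}\le(\dim X)\,\id_X\otimes\rho_Y$. (For pure states, apply the Cauchy--Schwarz inequality to the Schmidt decomposition. The general case follows by linearity.) Consequently, $\tr\rho_{XY}^2\rho_Y^{-1}\le\dim X$.
\item\label{fact_petz} For $0<y<1$ and non-negative operators $\rho$ and $\sigma$, the quantity $\tr\rho^{1-y}\sigma^y$ does not decrease when a partial trace is applied to both~\cite{Pet86}.
\item\label{fact_dual} For a pure state on $A\otimes B\otimes C\otimes D$, we have $F(A;C|B)=F(A;C|D)$~\cite[Proposition~7]{SW15}.
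\item\label{fact_hirschman} Let $\varphi$ be bounded and continuous on the strip $0\le\mathrm{Re}\,z\le1$ and holomorphic in its interior, with $|\varphi(\ci t)|\le1$ for all real $t$. Then, for $0<\vartheta<1$~\cite{Hir52} (see also~\cite{JRSWW18}),
\begin{align*}
\ln|\varphi(\vartheta)|\le\vartheta\int\beta_\vartheta(t)\ln|\varphi(1+\ci t)|\,\di t\ ,\qquad\beta_\vartheta(t):=\frac{\sin\pi\vartheta}{2\vartheta(\cosh\pi t+\cos\pi\vartheta)}\ .
\end{align*}
\end{enumerate}

\begin{thebibliography}{10}
\bibitem{BK02} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. {\em Journal of Mathematical Physics}, 43:2097--2106, 2002.

\bibitem{vDH03} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. {\em Physical Review A}, 67:060302, 2003.

\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. {\em Communications in Mathematical Physics}, 340:575--611, 2015.

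\bibitem{HH92} U.~Haagerup and P.~de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. {\em Proceedings of the American Mathematical Society}, 115:371--379, 1992.

\bibitem{Hir52} I.~I. Hirschman. A convexity theorem for certain groups of transformations. {\em Journal d'Analyse Math\'ematique}, 2:209--218, 1952.

\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. {\em Annales Henri Poincar\'e}, 19:2955--2978, 2018.

\bibitem{LTW13} D.~Leung, B.~Toner, and J.~Watrous. Coherent state exchange in multi-prover quantum interactive proof systems. {\em Chicago Journal of Theoretical Computer Science}, Article 11, 2013.

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. {\em Annals of Statistics}, 37:1040--1057, 2009.

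\bibitem{Pet86} D.~Petz. Quasi-entropies for finite quantum systems. {\em Reports on Mathematical Physics}, 23:57--65, 1986.

\bibitem{SW15} K.~P. Seshadreesan and M.~M. Wilde. Fidelity of recovery, geometric squashed entanglement, and measurement recoverability. arXiv:1410.1441, 2014.

\bibitem{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. {\em Communications in Mathematical Physics}, 352:37--58, 2017.

\bibitem{SFR16} D.~Sutter, O.~Fawzi, and R.~Renner. Universal recovery map for approximate Markov chains. arXiv:1504.07251, 2015.

\bibitem{SR18} D.~Sutter and R.~Renner. Necessary criterion for approximate recoverability. arXiv:1705.06749, 2017.

\bibitem{Wil15} M.~M. Wilde. Recoverability in quantum information theory. {\em Proceedings of the Royal Society A}, 471:20150338, 2015.

\bibitem{Win16} A.~Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. {\em Communications in Mathematical Physics}, 347:291--313, 2016.

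\bibitem{Yang26} T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.
\end{thebibliography}
\end{document}
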